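\documentclass[9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fA}{\mathfrak{A}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Random Walk Self-Intersections Determine, up to Logarithmic Factors, the Best Rate of Noisy Leader-Following Consensus with Agent-Dependent Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note finds, up to logarithmic factors in the network size, the best convergence rate that agent-dependent noise-attenuation gains can give in the leader-following protocol of \cite{Cheng16}. The network is any fixed weighted digraph with $N$ followers and a spanning tree rooted at the leader. The links carry independent additive white noises, of total intensity $\sigma_k>0$ at follower $k$. Let $G$ be the inverse of the grounded Laplacian and let $S=\max_i\sum_k\sigma_k^2G_{ik}G_{kk}$, which measures the self-intersections of a random walk stopped at the leader. For all deterministic nonnegative gain functions, the upper limit of $t$ times the worst follower's mean square error is at least of order $S/\ln^2(2N)$. Gains $c_k/(1+t)$, with $c_k$ drawn independently from explicit network-dependent distributions, make it at most of order $S\ln^2(2N)$. The same number $S$ governs the tradeoff between speed and accuracy for constant gains. As a consequence, the largest possible loss of the best agent-dependent gains against the best centralized gain matrix is $\sqrt N$, up to logarithmic factors.
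\end{abstract}

\section{Introduction}
When agents exchange states over noisy links, exact consensus is usually obtained by letting the feedback gain decrease with time. Conditions on a gain shared by all agents were given for first-order agents in \cite{Huang09,Li09} and for general linear agents in \cite{Cheng14}. Cheng, Wang, Ren, Hou and Tan \cite{Cheng16} gave each follower its own gain. They proved that gains of one order $t^{-\beta}$, $\beta\in(0,1)$, with convergent ratios yield the mean square error $\mathcal O(t^{-\beta})$. They also pointed out the main obstacle to finding rates, namely the complicated joint dependence of the solution on the gains and the Laplacian. More is known for a common gain. Rajagopal and Wainwright \cite{Rajagopal} expressed the constant of the $1/t$ rate through the spectrum of a symmetric Laplacian, and Chen \emph{et al.} \cite{Chen} found the best order in $t$ over all common gains for balanced switching graphs. At the other extreme, the optimal constant for a full gain matrix is the classical one of stochastic approximation \cite{Polyak,Mou}, but such a matrix needs every agent's measurement at every other agent. The role of the network size has mostly been studied for constant gains, with disturbances that do not pass through the gain. There are scaling laws for lattices \cite{Bamieh,Lin16} and hitting-time formulas for reversible networks \cite{Jadbabaie}, where the nonreversible and time-varying cases are raised as questions. Unequal gains are known to improve vehicle strings \cite{Barooah,Lin12}, and random heterogeneity can improve stability margins \cite{Montanari}. These works do not say how small the error can be made on a given digraph by choosing one gain function per agent, or how to choose the functions.

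This note answers both questions up to logarithmic factors, for every fixed weighted digraph with a leader-rooted spanning tree and independent link noises that reach every follower. No symmetry, balance or bound on the weights is assumed. Consider the random walk that moves from each agent to its neighbors until it reaches the leader. The optimal constant of a centralized gain matrix is the expected intersection time of \emph{two independent copies} of this walk. It is proved that, for the worst follower, the optimal constant of agent-dependent gains is instead given by the expected intersection time of the walk \emph{with itself}, within a factor $\mathcal O(\ln^2(2N))$ in each direction. The lower bound (Theorem~\ref{thm:lower}) covers all deterministic nonnegative gains, which may have different orders, oscillate or vanish on intervals. The upper bound (Theorem~\ref{thm:upper}) is attained by random gains. Theorem~\ref{thm:const} is the counterpart for constant gains, and Corollary~\ref{cor:price} identifies the worst-case price of decentralization. For example, on a three-dimensional grid whose boundary is attached to the leader, the centralized constant has order $N^{1/3}$, while the best agent-dependent gains give $N^{2/3+o(1)}$. The protocol and its reduction to a first-order system are taken from \cite{Cheng14,Cheng16}. The lower bound uses Kac's moment formula \cite{Fitzsimmons} and martingale projections in the manner of \cite{Hannan,Maxwell}.

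\noindent Notation: $1_N$ is the vector of ones, $e_j$ is the $j$th unit vector and $\|\cdot\|$ is the 2-norm. Inequalities between vectors hold entrywise. $E$, $\mathrm{Var}$ and $\Pr$ denote expectation, variance and probability, and $E[X;\Omega]$ is the expectation of $X$ times the indicator of the event $\Omega$. Throughout, $\lambda=\ln(2N)$.

\section{Preliminaries}
There are $N+1$ agents. Agent $0$ is the leader and has no neighbors. For $j\neq i$, the weight $a_{ij}\ge0$ is positive exactly when follower $i$ receives information from agent $j$, and $a_{ii}=0$. The weights are given and constant, and the digraph has a spanning tree rooted at the leader. The grounded Laplacian $L\in\mathbb R^{N\times N}$ has entries $L_{ii}=\sum_{j=0}^Na_{ij}$ and $L_{ij}=-a_{ij}$ for $j\ne i$.

The \emph{walk} is the Markov chain that jumps from $i$ to $j$ at rate $a_{ij}$ and stops at the leader. Write $E_i$ for expectation when it starts at $i$. Let $\ell_k$ be the total time it spends at follower $k$, and let $F_{ik}$ be the probability that it visits $k$, so that $F_{ii}=1$. The following facts are standard; see \cite[Ch.~2--4]{Norris}.

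\begin{lemma}\label{lem:green}
The matrix $G=L^{-1}$ exists, and $G_{ik}=E_i\ell_k=F_{ik}G_{kk}$. Also $G_{ij}\ge F_{ik}G_{kj}$, so every vector $h$ with $Lh\ge0$ satisfies $h_i\ge F_{ik}h_k\ge0$. Multiplying all rates out of each follower $k$ by a constant $c_k>0$ does not change the law of the sequence of visited agents.
\end{lemma}

As in \cite{Cheng16}, agent $i$ obeys $\dot x_i=Ax_i+Bu_i$, $x_i\in\mathbb R^n$, where $A$ is the companion matrix with last row $(\alpha_1,\dots,\alpha_n)$ and $B=(0,\dots,0,1)^T$. It receives $y_{ij}=x_j+\rho_{ij}\eta_{ij}$, where the $\rho_{ij}$ are constant diagonal matrices and the $\eta_{ij}$ are independent standard white noises. The protocol is
\begin{equation}\label{eq:protocol}
u_i=K_1x_i+a_i(t)\sum\nolimits_{j=0}^Na_{ij}K_2(y_{ij}-x_i),
\end{equation}
with $K_1=-(\alpha_1,\alpha_2+b_1,\dots,\alpha_n+b_{n-1})$ and $K_2=(b_1,\dots,b_{n-1},1)$. Initial states are deterministic. The gains $a=(a_1,\dots,a_N)$ are called \emph{admissible} if they are deterministic, nonnegative, measurable and locally bounded on $[0,\infty)$.

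\section{Main Results}
Let $z_i=K_2(x_i-x_0)$ and $\sigma_i=(\sum_ja_{ij}^2\|K_2\rho_{ij}\|^2)^{1/2}$. Since $K_2(A+BK_1)=0$ and $K_2B=1$,
\begin{equation}\label{eq:z}
dz=-\fA(t)Lz\,dt+\fA(t)\Sigma\,dW,
\end{equation}
where $\fA=\diag(a_i)$, $\Sigma=\diag(\sigma_i)$ and $W$ is a standard Brownian motion in $\mathbb R^N$. Let $\Phi(t,s)$ be the transition matrix of $\dot z=-\fA(t)Lz$. For $s\le t$ it is nonnegative, with row sums at most one. Put $q_{ik}(t,s)=\Phi_{ik}(t,s)a_k(s)$. Then $Ez(t)=\Phi(t,0)z(0)$. The It\^o isometry and the identity $\partial_s\Phi(t,s)=\Phi(t,s)\fA(s)L$ give
\begin{align}
\Var z_i(t)&=\sum_k\sigma_k^2\int_0^tq_{ik}(t,s)^2ds,\label{eq:var}\\
\int_r^tq_{ik}(t,s)\,ds&=G_{ik}-(\Phi(t,r)G)_{ik}.\label{eq:mass}
\end{align}
Here and below, sums and maxima over agents run over the followers.

Three conditions are in force in the rest of the note.
\begin{enumerate}
\item[(C1)] The digraph is fixed and has a spanning tree rooted at the leader.
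\item[(C2)] $\sigma_i>0$ for every follower $i$.
\item[(C3)] If $n\ge2$, the polynomial $s^{n-1}+b_{n-1}s^{n-2}+\dots+b_1$ is Hurwitz.
\end{enumerate}
Define the error constants
\begin{equation*}
\cE_i(a)=\sup_{z(0)}\,\limsup_{t\to\infty}\,tEz_i(t)^2,\qquad
\cE^*=\inf_a\max_i\cE_i(a),
\end{equation*}
where the infimum is over admissible gains. By Lemma~\ref{lem:state}, replacing $z_i^2$ by $\|x_i-x_0\|^2$ changes these constants only by factors bounded in terms of $b_1,\dots,b_{n-1}$. The network enters the results through
\begin{equation}\label{eq:S}
S_i=\sum_k\sigma_k^2G_{ik}G_{kk},\qquad R_i=\sum_k\sigma_k^2G_{ik}^2,
\end{equation}
and through $S=\max_iS_i$ and $R=\max_iR_i$. In terms of the walk and an independent copy of it,
\begin{equation*}
S_i=\tfrac12E_i\sum\nolimits_k\sigma_k^2\ell_k^2,\qquad R_i=E_i\sum\nolimits_k\sigma_k^2\ell_k\ell_k'.
\end{equation*}
By Lemma~\ref{lem:green},
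\begin{equation}\label{eq:order}
\sigma_i^2G_{ii}^2\le R_i\le S_i.
\end{equation}
The first two theorems show that
\begin{equation}\label{eq:main}
\frac{S}{81\lambda^2}\le\cE^*\le4000\lambda^2S.
\end{equation}

\begin{thm}\label{thm:lower}
Under (C1)--(C3), all admissible gains satisfy $\max_i\cE_i(a)\ge S/(81\lambda^2)$.
\end{thm}
\begin{proof}
Suppose that the maximum is finite, and take any $V>\max_i\cE_i(a)$. Then $\Phi(t,0)\to0$, and $\Var z_j(s)\le V/s$ for all $j$ and all large $s$. Fix $i$ with $S_i=S$. Set
\begin{equation*}
\delta=\frac1{2N},\quad M=\lceil2N\lambda\rceil,\quad t_m=(1-\delta)^mt\quad(0\le m\le M).
\end{equation*}
Then $M\delta\le2\lambda$ and $t_M\le t/(2N)$. Also $M+1\le(2N)^2$, so $1+\ln(M+1)\le4\lambda$. For $s\in[t_m,t_{m-1}]$ one has $s-t_m\le\delta s$. Hence, for large $t$, Lemma~\ref{lem:key} applies with $\varepsilon=\delta V$ and gives
\begin{equation}\label{eq:lb}
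S\le8\lambda^2V+4\lambda\sqrt{2SV}+2\sum_k\sigma_k^2G_{kk}(\Phi(t,t_M)G)_{ik}.
\end{equation}
By \eqref{eq:mass}, $(\Phi(t,t_M)G)_{ik}=\int_0^{t_M}q_{ik}(t,s)ds+o(1)$ as $t\to\infty$. The Cauchy--Schwarz inequality, \eqref{eq:var} and \eqref{eq:order} yield
\begin{multline*}
\sum_k\sigma_k^2G_{kk}\int_0^{t_M}q_{ik}(t,s)\,ds\\
\le\Big(\sum_k\sigma_k^2G_{kk}^2\Big)^{1/2}\big(t_M\Var z_i(t)\big)^{1/2}\le\sqrt{SV/2}.
\end{multline*}
Letting $t\to\infty$ in \eqref{eq:lb} therefore gives
\begin{equation*}
S\le8\lambda^2V+(4\lambda+1)\sqrt{2SV}\le8\lambda^2V+8\lambda\sqrt{SV},
\end{equation*}
where $\lambda\ge\ln2$ was used. Thus $y=\lambda\sqrt{V/S}$ satisfies $1\le8y^2+8y$, which forces $y>1/9$. Now let $V$ decrease to $\max_i\cE_i(a)$.
\end{proof}

The gains for the upper bound are constructed as follows. Take a vector $h$ with
\begin{equation}\label{eq:h}
(Lh)_k\ge\sigma_k^2G_{kk},\qquad k=1,\dots,N.
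\end{equation}
The smallest such vector is $(S_1,\dots,S_N)^T$. Before the protocol starts, draw independent exponential random variables $\xi_1,\dots,\xi_N$ of mean one, independently of the noises, and set
\begin{equation}\label{eq:design}
p_k=\frac{\sigma_k^2G_{kk}^2}{h_k}+\frac1N,\qquad
c_k=48\lambda G_{kk}\Big(1+\frac{\xi_k}{p_k}\Big).
\end{equation}
Once drawn, the $c_k$ are fixed, and $Ez_i^2$ refers to the noises only.

For any positive vector $c$, write $C=\diag(c_k)$, $P(s)=e^{-sCL}$ and
\begin{equation}\label{eq:v}
g_{ik}(s)=P_{ik}(s)c_k,\qquad v_i=\sum_k\sigma_k^2\int_0^\infty g_{ik}(s)^2ds.
\end{equation}
Thus $v_i$ is the steady-state variance of $z_i$ under the constant gains $c$.

\begin{thm}\label{thm:upper}
Assume (C1)--(C3), and let $c$ be given by \eqref{eq:design} with $h_k=S_k$. With probability at least $1-1/(2N)$, the gains $a_k(t)=c_k/(1+t)$ satisfy
\begin{equation}\label{eq:finite}
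Ez_i(t)^2\le\frac{4000\lambda^2S_i}{1+t}+\frac{8S_i}{(1+t)^2}\max_j\frac{z_j(0)^2}{S_j}
\end{equation}
for all followers $i$, all $t\ge0$ and all initial states. In particular, on this event $\cE_i(a)\le4000\lambda^2S_i$ for every $i$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:design}, with the stated probability,
\begin{equation*}
GC^{-1}h\le h/8,\qquad v_i\le960\lambda^2h_i\quad\text{for all }i.
\end{equation*}
The vector $P(s)h$ is nonincreasing in $s$, because its derivative is $-P(s)CLh\le0$. Its integral over $[0,\infty)$ is $GC^{-1}h$. Hence $P(1)h\le h/8$, and
\begin{equation}\label{eq:decay}
P(s)h\le8^{-\lfloor s\rfloor}h\le8e^{-2s}h.
\end{equation}
For the present gains, $\Phi(t,r)=P\big(\ln\frac{1+t}{1+r}\big)$. Jensen's inequality gives $(Ez_i(t))^2\le\sum_j\Phi_{ij}(t,0)z_j(0)^2$. By \eqref{eq:decay}, this is at most the second term of \eqref{eq:finite}.

Changing variables in \eqref{eq:var} gives
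\begin{equation}\label{eq:logtime}
(1+t)\Var z_i(t)=\sum_k\sigma_k^2\int_0^{\ln(1+t)}e^sg_{ik}(s)^2ds.
\end{equation}
Since $g_{ik}(m+s)=\sum_jP_{ij}(m)g_{jk}(s)$, Jensen's inequality and \eqref{eq:decay} show that, for every integer $m\ge0$,
\begin{equation*}
\sum_k\sigma_k^2\int_m^{m+1}\!g_{ik}(s)^2ds\le\sum_jP_{ij}(m)v_j\le960\lambda^28^{-m}h_i.
\end{equation*}
Therefore \eqref{eq:logtime} is at most $960\lambda^2S_i\sum_{m\ge0}e^{m+1}8^{-m}<4000\lambda^2S_i$.
\end{proof}

\begin{remark}
The leader, follower $i$ and all followers upstream of $i$ form a network of their own, with the same numbers $S_j$. Theorem~\ref{thm:lower} applies to it. So one draw of the gains is nearly optimal for all of these subnetworks at once.
\end{remark}

\begin{remark}
The time constants $1/c_k$ in \eqref{eq:design} have a truncated heavy tail, like the waiting times of Bouchaud's trap model \cite{Bouchaud}. Along a long route to the leader, the fast agents keep the total delay short, and the occasional slow agents filter the noise of the fast ones. The design is not free of network information: follower $k$ needs $N$, $\sigma_k$, $G_{kk}$ and $S_k$. The numerical constants have not been optimized.
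\end{remark}

For constant gains $c>0$, accuracy is measured by $v(c)=\max_iv_i$. Speed is measured by $T(c)=\max_i(GC^{-1}1_N)_i$, the largest area under the noise-free response to $z(0)=1_N$. Multiplying $c$ by a positive number multiplies $v$ and divides $T$ by that number. Hence the whole tradeoff is described by the least value of their product.

\begin{thm}\label{thm:const}
Under (C1)--(C3),
\begin{equation*}
\frac{S}{1089\lambda}\le\inf_{c>0}v(c)T(c)\le480\lambda^2S.
\end{equation*}
\end{thm}
\begin{proof}
Since $L1_N\ge0$, the vector $h_k=S_k+S$ satisfies \eqref{eq:h}, and $S\le h_k\le2S$. Lemma~\ref{lem:design} then provides $c$ with $v(c)\le1920\lambda^2S$ and $GC^{-1}1_N\le h/(8S)\le1_N/4$. This proves the upper bound.

Now let $c>0$ be arbitrary, and write $v=v(c)$ and $T=T(c)$. The entries of $P(s)1_N$ are nonincreasing and have integrals at most $T$. So $P(4T)1_N\le1_N/4$. Since $\Var z_j(s)\le v$ for all $j$ and $s$, Lemma~\ref{lem:key} applies with $M=N^2$, $t_m=4T(1-m/M)$ and $\varepsilon=4vT/N^2$. The last term of \eqref{eq:key} equals $2\sum_jP_{ij}(4T)S_j\le S/2$, and $1+\ln(M+1)\le4\lambda$. Choosing $i$ with $S_i=S$ gives
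\begin{equation*}
S/2\le16\lambda vT+16\lambda\sqrt{SvT/N}.
\end{equation*}
As $\lambda\le N$, the number $y=\sqrt{\lambda vT/S}$ satisfies $1/2\le16y^2+16y$. Hence $y>1/33$.
\end{proof}

To compare with centralized control, allow $\fA(t)$ in \eqref{eq:z} to be a full matrix. The choice $G/(1+t)$ gives $z(t)=(z(0)+G\Sigma W(t))/(1+t)$, so $tEz_i(t)^2\to R_i$. No deterministic gain matrix does better. Indeed, \eqref{eq:var} and \eqref{eq:mass} remain true with $q=\Phi\fA$. If the $i$th row of $\Phi(t,0)$ tends to zero, they give $\liminf_tt\Var z_i(t)\ge R_i$ by the Cauchy--Schwarz inequality. Thus $R$ is the optimal centralized constant, as is well known \cite{Polyak}.

\begin{cor}\label{cor:price}
Under (C1)--(C3), $R\le\cE^*\le4000\lambda^2\sqrt N\,R$. Whenever $N$ is a perfect square, there is a network with $\cE^*\ge\sqrt N\,R/(162\lambda^2)$.
\end{cor}
\begin{proof}
The inequality $R\le\cE^*$ was just shown. By the Cauchy--Schwarz inequality and \eqref{eq:order}, $S_i^2\le R_i\sum_k\sigma_k^2G_{kk}^2\le NR^2$. The upper bound follows from Theorem~\ref{thm:upper}.

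For $N=m^2$, arrange the followers in $m$ layers of size $m$. Each agent of the first layer listens to the leader with weight $1$. Every other follower listens to all agents of the preceding layer with weights $1/m$. Choose the noises so that $\sigma_k=1$. Then $G_{ii}=1$, $G_{ik}=1/m$ when $k$ lies in an earlier layer than $i$, and $G_{ik}=0$ otherwise. So $S=m$ and $R<2$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\section{Examples}
The following examples are analytical, and $\sigma_k=1$ in all of them.

First, place the followers on the grid $\{1,\dots,m\}^d$, with $d$ fixed and unit weights between nearest neighbors. Every lattice point outside the grid stands for the leader. Let $\psi(r)$ equal $m$ for $d=1$, $\ln(4m/r)$ for $d=2$, and $r^{2-d}$ for $d\ge3$. The standard Green function estimates \cite[Ch.~4, 6]{Lawler} give $G_{ik}=\mathcal O(\psi(1+\|i-k\|))$, with a lower bound of the same order when $i$ and $k$ are within distance $m/8$ of the center. Summing in \eqref{eq:S} gives the following orders as $m\to\infty$.
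\begin{center}
\begin{tabular}{c|ccccc}
$d$&$1$&$2$&$3$&$4$&$\ge5$\\\hline
$R$&$m^3$&$m^2$&$m$&$\ln m$&$1$\\
$S$&$m^3$&$m^2\ln m$&$m^2$&$m^2$&$m^2$
\end{tabular}
\end{center}
By \eqref{eq:main}, agent-dependent gains match centralized control up to logarithmic factors when $d\le2$. When $d\ge3$, every admissible choice loses a power of $N$. The four-dimensional grid attains the worst case of Corollary~\ref{cor:price}, up to logarithmic factors.

Second, a common gain cannot replace the design \eqref{eq:design}. Consider the bidirectional string with $a_{i,i-1}=2$ and $a_{i,i+1}=1$, where both $0$ and $N+1$ denote the leader. The corresponding walk on $\mathbb Z$ spends expected time at most $1$ at any site. Hence $G_{ik}\le1$, $S\le N$ and $\cE^*\le4000\lambda^2N$.

Start this walk at $i=\lceil N/2\rceil$. Its displacement at time $\theta$ has mean $-\theta$ and variance $3\theta$. By Kolmogorov's inequality, with probability at least $3/4$ it stays within $2\sqrt N$ of its mean until time $N/4$. For large $N$ it has then not reached the leader, so
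\begin{equation*}
\sum_k(e^{-\theta L})_{ik}^2\ge\frac{(3/4)^2}{4\sqrt N+1}\ge\frac1{9\sqrt N},\qquad0\le\theta\le N/4.
\end{equation*}
A common gain $a(t)$ with finite error constants has $\int_0^\infty a=\infty$. For large $t$, choose $r\ge0$ with $\int_r^ta=N/4$. Then \eqref{eq:var} gives
\begin{equation*}
\Var z_i(t)\ge\frac1{9\sqrt N}\int_r^ta(s)^2ds\ge\frac{N^{3/2}}{144\,t}.
\end{equation*}

Third, at least one logarithm is needed in Theorem~\ref{thm:lower}. Take $D$ layers, where layer $l$ has $2^{D-l}$ followers. The first layer listens to the leader with weight $1$. Every other follower listens with weights $1/2$ to two agents of the preceding layer, and these pairs are disjoint. Then $S=D=\log_2(N+1)$. Use the gains $2/(1+t)$. All eigenvalues of $L$ equal $1$, so the mean error is $o(1/t)$. For the $2^r$ agents $k$ that are $r$ layers upstream of $i$, the kernel $g_{ik}$ is $2^{-r}$ times the $(r+1)$-fold convolution of $2e^{-2s}$. By Young's inequality, they contribute at most $\frac43(\frac89)^r$ in total to \eqref{eq:logtime}. Hence $\cE^*\le12$ for every $D$.

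\section{Conclusions}
On a fixed leader-rooted digraph with independent link noises reaching every follower, the self-intersection number $S$ determines the best worst-follower error constant of protocol \eqref{eq:protocol}, within a factor $\mathcal O(\ln^2(2N))$ in each direction. Randomly drawn gains of the form $c_k/(1+t)$ come within logarithmic factors of the optimum over all admissible gain functions. The exact powers of the logarithms are not determined here. Data-dependent gains, protocols with additional controller states such as iterate averaging, switching topologies and leaderless networks are outside the scope of the results.

\appendix
\begin{lemma}\label{lem:state}
There is a constant $\kappa$, depending only on $b_1,\dots,b_{n-1}$, such that all admissible gains satisfy
\begin{equation*}
\frac{\cE_i(a)}{\|K_2\|^2}\le\sup\,\limsup_{t\to\infty}\,tE\|x_i(t)-x_0(t)\|^2\le\kappa\,\cE_i(a),
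\end{equation*}
where the supremum is over initial states.
\end{lemma}
\begin{proof}
The first inequality and the case $n=1$ are immediate. For $n\ge2$, let $\zeta$ consist of the first $n-1$ entries of $x_i-x_0$. The last entry is $z_i-\sum_lb_l\zeta_l$. So $\dot\zeta=A_b\zeta+e_{n-1}z_i$, where $A_b$ is the companion matrix of the polynomial in (C3). Choose $\kappa_1,\mu>0$ with $\|e^{A_bs}\|\le\kappa_1e^{-\mu s}$. By Minkowski's inequality,
\begin{multline*}
(E\|\zeta(t)\|^2)^{1/2}\le\kappa_1e^{-\mu t}\|\zeta(0)\|\\
+\kappa_1\int_0^te^{-\mu(t-s)}(Ez_i(s)^2)^{1/2}ds.
\end{multline*}
Hence $\limsup_ttE\|\zeta(t)\|^2\le(\kappa_1/\mu)^2\cE_i(a)$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $\cF_0\subset\dots\subset\cF_M$ be $\sigma$-fields. For $1\le m\le M$, let $X_m$ be a square-integrable $\cF_m$-measurable random vector. With $H=1+\ln(M+1)$,
\begin{equation*}
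E\Big\|\sum_{m=1}^MX_m\Big\|^2\le H\sum_{m=1}^M\sum_{r=0}^mE\big\|E[X_m|\cF_r]\big\|^2.
\end{equation*}
\end{lemma}
\begin{proof}
Put $D_{m,0}=E[X_m|\cF_0]$ and $D_{m,r}=E[X_m|\cF_r]-E[X_m|\cF_{r-1}]$ for $1\le r\le m$. Then $X_m=\sum_{r\le m}D_{m,r}$, and terms with different $r$ are orthogonal. The Cauchy--Schwarz inequality with weights $m-r+1$ gives
\begin{align*}
E\Big\|\sum_mX_m\Big\|^2&=\sum_rE\Big\|\sum_{m\ge r}D_{m,r}\Big\|^2\\
&\le H\sum_m\sum_{r=0}^m(m-r+1)E\|D_{m,r}\|^2.
\end{align*}
Since $E\|E[X_m|\cF_r]\|^2=\sum_{r'\le r}E\|D_{m,r'}\|^2$, the last expression is the asserted bound.
\end{proof}

\begin{lemma}\label{lem:key}
Consider admissible gains and times $t_0>t_1>\dots>t_M\ge0$ whose gaps $t_{m-1}-t_m$ are nonincreasing in $m$. Suppose that
\begin{equation}\label{eq:eps}
(s-t_m)\Var z_j(s)\le\varepsilon
\end{equation}
for all followers $j$, all $1\le m\le M$ and all $s\in[t_m,t_{m-1}]$. Then, for every $i$ and with $H=1+\ln(M+1)$,
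\begin{multline}\label{eq:key}
S_i\le H\big(M\varepsilon+2\sqrt{NS\varepsilon}\big)\\
+2\sum_k\sigma_k^2G_{kk}(\Phi(t_0,t_M)G)_{ik}.
\end{multline}
\end{lemma}
\begin{proof}
Extend the gains by $a_k(s)=1$ for $s<0$. Then $\Phi(s,r)\to0$ as $r\to-\infty$, and \eqref{eq:mass} holds for all $r\le t$. Let $Y(s)$, $s\le t_0$, be the Markov chain that starts at $Y(t_0)=i$ and runs \emph{backward} in time. It jumps from $j$ to $l$ at rate $a_j(s)a_{jl}$ and stops at the leader. For followers $j,k$ and $r\le s$, its probability of passing from $Y(s)=j$ to $Y(r)=k$ is $\Phi_{jk}(s,r)$. In this proof $E$ refers to this chain.

For $-\infty\le r<r'\le t_0$, define the random vector $X(r,r')$ by
\begin{equation*}
X(r,r')_k=\sigma_k\int_r^{r'}a_k(s)\mathbf 1\{Y(s)=k\}\,ds.
\end{equation*}
Expanding the square and using the Markov property gives Kac's formula
\begin{multline}\label{eq:kac}
E\|X(r,r')\|^2\\
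=2\sum_k\sigma_k^2\int_r^{r'}q_{ik}(t_0,s)\int_r^sq_{kk}(s,s')\,ds'\,ds.
\end{multline}
For $r=-\infty$, the inner integral is $G_{kk}$ by \eqref{eq:mass}. Hence
\begin{equation*}
E\|X(-\infty,r')\|^2=2\sum_k\sigma_k^2G_{kk}(\Phi(t_0,r')G)_{ik}.
\end{equation*}
For $r'=t_0$ this equals $2S_i$, whatever the gains are. For $r'=t_M$ it is the last term of \eqref{eq:key}. Since $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$, it remains to prove that
\begin{equation}\label{eq:head}
E\|X(t_M,t_0)\|^2\le H\big(M\varepsilon+2\sqrt{NS\varepsilon}\big).
\end{equation}
Apply Lemma~\ref{lem:proj} to $X_m=X(t_m,t_{m-1})$, with $\cF_m$ generated by $Y(s)$, $t_m\le s\le t_0$.

\textbf{Terms with $r<m$.} Fix $r<M$. If $Y(t_r)$ is the leader, the conditional expectations vanish. If $Y(t_r)$ is a follower $j$, the $k$th entry of $E[X_m|\cF_r]$ is $\sigma_k\int_{t_m}^{t_{m-1}}q_{jk}(t_r,s)ds$. The gaps are nonincreasing, so the Cauchy--Schwarz inequality, \eqref{eq:var} and \eqref{eq:eps} give
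\begin{equation*}
\sum_{m>r}\big\|E[X_m|\cF_r]\big\|^2\le(t_r-t_{r+1})\Var z_j(t_r)\le\varepsilon.
\end{equation*}
Summed over $r$, these terms contribute at most $M\varepsilon$.

\textbf{Terms with $r=m$.} For $s\in[t_m,t_{m-1}]$, the same three facts give
\begin{equation*}
\sigma_k\int_{t_m}^sq_{kk}(s,s')\,ds'\le\big((s-t_m)\Var z_k(s)\big)^{1/2}\le\sqrt\varepsilon.
\end{equation*}
Insert this in \eqref{eq:kac} and sum over $m$. By \eqref{eq:mass},
\begin{equation*}
\sum_mE\|X_m\|^2\le2\sqrt\varepsilon\sum_k\sigma_kG_{ik}\le2\sqrt{NR_i\varepsilon}.
\end{equation*}
Since $R_i\le S$, this proves \eqref{eq:head}.
\end{proof}

\begin{lemma}\label{lem:bottleneck}
Let $c>0$ and $\gamma_j=c_j/G_{jj}$. If the walk visits follower $k$, let $\Gamma_k$ be the minimum of $\gamma_j$ over the followers $j$ visited up to and including its first visit to $k$. Otherwise let $\Gamma_k=0$. Then $v_i$ in \eqref{eq:v} satisfies
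\begin{equation*}
v_i\le2\sum_k\sigma_k^2G_{ik}G_{kk}E_i\Gamma_k.
\end{equation*}
\end{lemma}
\begin{proof}
The nonnegative row vector $\mu=e_j^TGC^{-1}$ satisfies $\frac d{ds}\mu P(s)=-e_j^TP(s)\le0$. Hence $\mu_jP_{jk}(s)\le(\mu P(s))_k\le\mu_k$, that is,
\begin{equation}\label{eq:peak}
g_{jk}(s)\le\gamma_jG_{jk},\qquad s\ge0.
\end{equation}

Let $Y$ be the walk with rates $c_ja_{jl}$, started at $i$. Its transition matrix on the followers is $P(s)$, and from $j$ it spends expected time $G_{jk}/c_k$ at $k$. By Lemma~\ref{lem:green}, the law of $\Gamma_k$ is the same for $Y$ as for the original walk. Until $Y$ reaches the leader, put $\Gamma(s)=\min_{r\le s}\gamma_{Y(r)}$.

Fix $x>0$, and let $\tau$ be the first time at which $Y$ is at a follower $j$ with $\gamma_j\le x$. The strong Markov property and \eqref{eq:peak} give
\begin{multline}\label{eq:level}
c_k\Pr\{Y(s)=k,\ \Gamma(s)\le x\}=E_i[g_{Y(\tau)k}(s-\tau);\tau\le s]\\
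\le xE_i[G_{Y(\tau)k};\tau<\infty]\le xG_{ik}.
\end{multline}
The last step holds because the time spent at $k$ after $\tau$ is at most the total time spent there.

Let $(Y',\Gamma')$ be an independent copy of $(Y,\Gamma)$. By symmetry,
\begin{equation*}
P_{ik}(s)^2\le2\Pr\{Y(s)=Y'(s)=k,\ \Gamma'(s)\le\Gamma(s)\}.
\end{equation*}
Condition on $Y$ and apply \eqref{eq:level} to $Y'$ with $x=\Gamma(s)$. Since $\Gamma(s)\le\Gamma_k$ when $Y(s)=k$,
\begin{equation*}
g_{ik}(s)^2\le2G_{ik}c_kE_i[\Gamma_k;Y(s)=k].
\end{equation*}
Integrate over $s$ and use the strong Markov property at the first visit to $k$. This gives $\int_0^\infty g_{ik}^2ds\le2G_{ik}G_{kk}E_i\Gamma_k$.
\end{proof}

\begin{lemma}\label{lem:record}
Let $p_1,\dots,p_r>0$ and $\bar p_l=p_1+\dots+p_l$. Let $\xi_1,\dots,\xi_r$ be independent exponential variables of mean one. Then
\begin{equation*}
Q_r=\sum_{l=1}^rp_l\min_{j\le l}\frac{\xi_j}{p_j}\quad\text{satisfies}\quad Ee^{Q_r/2}\le\frac{2\bar p_r}{p_1}.
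\end{equation*}
\end{lemma}
\begin{proof}
Put $Q_0=0$ and $\phi_l=Ee^{Q_l/2}$. Let $Z=\min_{j\le r}\xi_j/p_j$ be attained at the index $J$. Then $\bar p_rZ$ is exponential with mean one and independent of $J$, and $\Pr\{J=j\}=p_j/\bar p_r$. Given $(Z,J)$, the excesses $\xi_j/p_j-Z$, $j<J$, are independent and exponential with rates $p_j$. Therefore, given $(Z,J)$ with $J=j$, the difference $Q_r-\bar p_rZ$ has the law of $Q_{j-1}$. It follows that
\begin{equation*}
\bar p_r\phi_r=2\sum\nolimits_{j=1}^rp_j\phi_{j-1}.
\end{equation*}
Thus $\phi_1=2$. For $r\ge2$, subtracting consecutive identities gives $\phi_r=(1+p_r/\bar p_r)\phi_{r-1}\le(\bar p_r/\bar p_{r-1})\phi_{r-1}$. The product telescopes.
\end{proof}

\begin{lemma}\label{lem:design}
Let $h$ satisfy \eqref{eq:h}, and let $c$ be given by \eqref{eq:design}. With probability at least $1-1/(2N)$, both of the following hold for all $i$:
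\begin{equation*}
\textbf{(I)}\ \ (GC^{-1}h)_i\le h_i/8,\qquad\textbf{(II)}\ \ v_i\le960\lambda^2h_i.
\end{equation*}
\end{lemma}
\begin{proof}
Write $E_\xi$ for expectation over the $\xi_k$. Since $h_k\ge S_k$, \eqref{eq:order} gives $1/N\le p_k\le2$. Fix $i$. By a union bound, it suffices to show that each of (I) and (II) fails with probability at most $e^{-2\lambda}=(2N)^{-2}$.

\textbf{(I)} By Lemma~\ref{lem:green}, $\theta_k=F_{ik}h_k/h_i$ lies in $[0,1]$, and
\begin{equation*}
(GC^{-1}h)_i=\frac{h_iU}{48\lambda},\qquad U=\sum_k\frac{\theta_kp_k}{p_k+\xi_k}.
\end{equation*}
Integration by parts and Jensen's inequality give
\begin{equation*}
E_\xi\frac1{p_k+\xi_k}=E_\xi\ln\Big(1+\frac{\xi_k}{p_k}\Big)\le\ln(1+N)\le\lambda.
\end{equation*}
Also $\sum_k\theta_kp_k\le S_i/h_i+1\le2$. Hence $E_\xi U\le2\lambda$. The terms of $U$ are independent and lie in $[0,1]$, where $e^x\le1+2x$. So $E_\xi e^U\le e^{4\lambda}$, and $\Pr\{U>6\lambda\}\le e^{-2\lambda}$. When $U\le6\lambda$, (I) holds.

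\textbf{(II)} Let $k_1=i,k_2,\dots,k_r$ be the distinct followers visited by the walk, in the order of their first visits. The law of this list does not depend on $\xi$. Put
\begin{equation*}
Q=\sum_{l=1}^rp_{k_l}\min_{j\le l}\frac{\xi_{k_j}}{p_{k_j}}.
\end{equation*}
In Lemma~\ref{lem:bottleneck}, $\Gamma_{k_l}=48\lambda(1+\min_{j\le l}\xi_{k_j}/p_{k_j})$. The coefficients there sum to $S_i\le h_i$, and each satisfies
\begin{equation*}
\sigma_k^2G_{ik}G_{kk}=F_{ik}\sigma_k^2G_{kk}^2\le F_{ik}h_kp_k\le h_ip_k.
\end{equation*}
Consequently,
\begin{equation*}
v_i\le96\lambda h_i(1+E_iQ),
\end{equation*}
where $E_i$ averages over the walk with $\xi$ fixed. For every possible list, Lemma~\ref{lem:record} gives $E_\xi e^{Q/2}\le4N^2=e^{2\lambda}$. By Jensen's inequality and Fubini's theorem,
\begin{equation*}
E_\xi\exp(\tfrac12E_iQ)\le E_iE_\xi e^{Q/2}\le e^{2\lambda}.
\end{equation*}
Hence $\Pr\{E_iQ>8\lambda\}\le e^{-2\lambda}$. Outside this event, $v_i\le96\lambda(1+8\lambda)h_i\le960\lambda^2h_i$.
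\end{proof}

\end{document}
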